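\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\var}[1]{\mathit{#1}}

\title{A Simpler Approach to Adaptive Recoverable Mutual Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recoverable mutual exclusion (RME) algorithm is a lock that remains correct when processes crash and restart. Its cost is the number of remote memory references (RMRs) per passage. Dhoked and Mittal proved that any $n$-process RME algorithm of worst-case cost $T(n)$ can be turned into one of cost $O(\min\{\sqrt{F+1},T(n)\})$, where $F$ counts recent failures. The result holds in the cache-coherent and distributed shared memory models, given compare-and-swap, fetch-and-store and an unbounded supply of fresh memory.

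We give a simpler construction and proof under the same assumptions. A process that crashes outside its critical section abandons its attempt and begins a new one. This removes the weakly recoverable locks, the recoverable two-process locks and the recursion of the earlier proof. The algorithm has 25 lines, and the given lock is its only black box.
\end{abstract}

\section{Introduction}

Mutual exclusion~\cite{Dij} asks for a lock that admits one process at a time to a critical section. Classical locks assume that processes do not crash. With non-volatile main memory, a process can crash, lose its registers, and return to find the lock's variables as it left them. Golab and Ramaraju~\cite{GR} formalized locking in this setting as the \emph{recoverable mutual exclusion (RME)} problem.

Without crashes, queue locks need only $O(1)$ remote memory references (RMRs) per passage~\cite{MCS,Craig,MLH}. With crashes, the lock of Jayanti, Jayanti and Joshi~\cite{JJJ} needs $O(\log n/\log\log n)$ RMRs for $n$ processes. Dhoked and Mittal~\cite{DM} connected these bounds. Their lock costs $O(\min\{\sqrt{F+1},\log n/\log\log n\})$ RMRs when $F$ failures have occurred recently.

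Their construction is a stack of levels, each with a queue lock, a splitter and a two-process lock. A crashed process must find its way back through all of them. Much of the proof therefore goes into making the components recoverable and composing their guarantees. The extended version~\cite{DM2} keeps this architecture, and we know of no other proof.

\paragraph{Our Contributions:}
We reprove the theorem of~\cite{DM} for an arbitrary base RME lock, in both standard memory models, with the same primitives and the same meaning of ``recent'' (Theorem~\ref{thm:main}). The resulting lock satisfies mutual exclusion, bounded critical section reentry and bounded recovery. It inherits starvation freedom and bounded exit from the base lock. Like the main construction of~\cite{DM}, it allocates fresh memory for each attempt.

The simplification is that \emph{the levels need not be recoverable}. An attempt to acquire the lock is represented by one record, and every wait outside the base lock is a wait for some record to be marked done. After a crash outside the critical section, a process marks its record done, just as it would on exit, and takes a new one. The code of the levels thus runs at most once per record and is never resumed.

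The use of levels, and the arithmetic series that produces the square root, are due to Dhoked and Mittal. Table~\ref{tab} shows what changes. We use none of their lemmas.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{|p{0.18\textwidth}|p{0.42\textwidth}|p{0.29\textwidth}|}
\hline
 & \textbf{Dhoked and Mittal~\cite{DM}} & \textbf{This work}\\ \hline\hline
Queue at a level & weakly recoverable MCS lock, with five states and its own correctness proof & one fetch-and-store and one wait (line 8)\\ \hline
Arbitration & recoverable Yang--Anderson lock, imported from~\cite{GR} & lines 13--16, proved in Lemma~\ref{lem:duel}\\ \hline
Recovery & retrace every component lock & discard one record\\ \hline
Liveness & a proof per component, cases on where a crash occurs, induction on levels & one extremal argument\\ \hline
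Charging failures & sub-queues, sensitive instructions, unsafe failures, locality, consequence intervals relative to each lock & charge a crash to the queue in which the process was waiting\\ \hline
\end{tabular}
\end{table}

\paragraph{Roadmap:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:lock} presents the lock, proves it correct and bounds its cost. Section~\ref{sec:related} discusses earlier work and the origin of each ingredient, and Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

The model is that of~\cite{GR,DM}.

\subsection{System and failure model}

There are $n$ asynchronous processes, which communicate through shared variables. A \emph{failure} is the crash of one process. It resets that process's private variables, including its program counter, and leaves shared memory intact. Any process may fail at any time, and may do so repeatedly.

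\subsection{Process execution model}

A process cycles through five segments: the non-critical section (\code{NCS}), \code{Recover}, \code{Enter}, the critical section (\code{CS}) and \code{Exit}. After a crash it restarts in \code{NCS}. To \emph{acquire} a lock is to execute its \code{Recover} and then its \code{Enter}. To \emph{release} it is to execute its \code{Exit}.

\begin{definition}[passage, super-passage]
A \emph{passage} runs from the start of \code{Recover} until the process completes \code{Exit} or crashes. A \emph{super-passage} is a maximal sequence of consecutive passages of one process in which every passage except the last ends in a crash. It is \emph{in progress} from its first step until \code{Exit} is completed.
\end{definition}

\subsection{Problem definition}

A history is a sequence of steps. An infinite history is \emph{fair} if every process with a super-passage in progress keeps taking steps and does not remain forever in \code{NCS} or \code{CS}. An \emph{RME lock}, called strongly recoverable in~\cite{DM}, has the following properties.

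\begin{description}
\item[Mutual Exclusion (ME)] No two processes are in \code{CS} at the same time.
\item[Starvation Freedom (SF)] In an infinite fair history with finitely many failures per super-passage, every process that leaves \code{NCS} later enters \code{CS}.
\item[Bounded Critical Section Reentry (BCSR)] After a process crashes in \code{CS}, and until it reenters \code{CS}, each of its acquisitions completes or crashes within a bounded number of its own steps.\footnote{In~\cite{DM} this is stated for \code{Enter}, and the bound on \code{Recover} is listed separately. The reentry proof there, like ours, uses the bound for the whole acquisition of the base lock.}
\end{description}

ME and BCSR imply that no other process enters \code{CS} between a crash of $p$ in \code{CS} and the reentry of $p$. Otherwise, running $p$ alone from that point would violate ME.

A lock has \emph{bounded exit (BE)} or \emph{bounded recovery (BR)} if its \code{Exit} or \code{Recover}, respectively, takes a bounded number of steps. Some papers require SF only of histories with finitely many failures in total. We call that form \emph{finite-failure SF}. Our transformation preserves either form.

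\subsection{Performance measures}

In the \emph{cache-coherent (CC)} model, every access is an RMR except a read of a variable of which the reader holds a valid cached copy. A read creates such a copy, and any other operation on the variable invalidates it. In the \emph{distributed shared memory (DSM)} model, each variable is local to one process, and an access by any other process is an RMR. We count RMRs per passage.

\begin{definition}[recent failure~\cite{DM}]
The \emph{consequence interval} of a failure begins with the failure. It lasts until all super-passages then in progress have completed, or until the history ends. The failure is \emph{recent} for every super-passage that this interval overlaps.
\end{definition}

\subsection{Synchronization primitives}

Besides reads and writes we use two atomic single-word instructions. The instruction $\mathsf{FAS}(x,v)$ writes $v$ to $x$ and returns the old value. The instruction $\mathsf{CAS}(x,u,v)$ writes $v$ to $x$ if $x=u$, and reports whether it did. Each process has an unbounded supply of fresh, initialized shared memory, which is local to it in the DSM model.

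\section{A Strongly Recoverable Super-Adaptive Lock}\label{sec:lock}

Let $\B$, the \emph{base lock}, be an $n$-process RME lock that incurs at most $T(n)\ge 1$ RMRs per passage in the memory model under consideration. Put $m=\lceil T(n)\rceil$. Figure~\ref{fig} defines the lock $\Lk$.

\subsection{The main idea}

A process climbs through levels $1,\dots,m$. At each level it waits its turn in a \emph{queue} and then tries once to take that level's \emph{slot}. It stops climbing when it gets a slot, and if it gets none it acquires $\B$. It then descends. At each level on the way down, a \emph{duel} orders the holder of that level's slot and the one process arriving from above.

Slots and duels provide mutual exclusion. The queues only reduce contention for slots, so a crash may safely break one. We will see that each extra process let through a queue costs one crash, and that each slot stops one process. Getting past $x$ levels therefore costs $x+(x-1)+\dots+1$ crashes.

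\begin{figure}[p]
\small
\begin{verbatim}
fields of a record
    state: TRYING, INCS or DONE                      initially TRYING
    rival: reference to a record                     initially null
    bell[c] for 1 <= |c| <= m: reference to a flag   initially null

shared variables
    tail[1..m], slot[1..m], gate[1..m], mine[1..n]:
        initially all refer to a dummy record whose state is DONE
    level[1..n]: initially 1

Recover()
    (empty)

Enter()
 1  if mine[p].state = INCS then                     // reentry
 2      if level[p] > m then acquire B
 3      return
 4  Retire()                                         // drop old attempt
 5  if level[p] <= m then level[p] := 1
 6  r := new record;  mine[p] := r
 7  while (j := level[p]) <= m do                    // climb
 8      u := FAS(tail[j], r);  Wait(u, j)            // queue j
 9      a := slot[j]
10      if a.state = DONE and CAS(slot[j], a, r) then break
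11      level[p] := j + 1
12  if j > m then acquire B
13  else { b := gate[j];  CAS(r.rival, null, b);  Wait(r.rival, -j) }
14  for i := j - 1 downto 1 do                       // descend
15      gate[i] := r;  a := slot[i];  CAS(a.rival, null, r)
16      if a.rival != r then Wait(a, -i)
17  r.state := INCS

Exit()
18  Retire()
19  if level[p] > m then release B
20  level[p] := 1

Retire()
21  u := mine[p];  u.state := DONE
22  for each c with 1 <= |c| <= min(level[p], m) do
23      g := u.bell[c];  if g != null then *g := true

Wait(u, c)
24  g := new flag, false and local to p;  u.bell[c] := g
25  if u.state != DONE then await *g
\end{verbatim}
\caption{The lock $\Lk$, for process $p$. Each shared access is a separate step, in the order written. The variables $a,b,c,g,i,j,r,u$ are private. The $\mathsf{CAS}$ in line 10 is attempted only if the test before it succeeds. Bell $j$ of a record serves queue $j$, and bell $-j$ serves duel $j$.}
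\label{fig}
\end{figure}

\subsection{The execution flow}

A record is \emph{created} when its \emph{owner} $p$ writes it to $\var{mine}[p]$ in line 6. It is \emph{live} from then until its state becomes \code{DONE}, after which it is \emph{done}. We attribute the steps in lines 7--17 to the record $r$.

A record \emph{passes queue $j$} when its wait in line 8 returns. It then either \emph{wins level $j$}, by a successful $\mathsf{CAS}$ in line 10, or \emph{loses level $j$}, by executing line 11, unless its owner crashes first. By line 5, a record either starts climbing at level 1 or skips the climb altogether. Hence a record that joins queue $j+1$ has lost level $j$.

A record \emph{clears duel $i$} when it completes line 13 with $j=i$, or completes lines 15--16 for $i$. Acquiring $\B$ in line 12 counts as clearing duel $m+1$. For $i\le m$, a \emph{defender} of duel $i$ is a record that has won level $i$, and a \emph{challenger} is a record that has cleared duel $i+1$. No record is both. The $\var{rival}$ field of a defender is fixed by the first $\mathsf{CAS}$ on it, and names the one challenger to which the defender gives way (or the dummy).

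\subsection{Correctness proof}

We begin with three facts that can be read from the code.

\begin{proposition}\label{prop}\mbox{}
\begin{enumerate}
\item[(a)] A record takes steps only while it is live, and only in the passage that created it. While a record of $p$ is live, it is $\var{mine}[p]$ and the super-passage that created it is in progress.
\item[(b)] A call $\code{Wait}(u,c)$ returns only if $u$ is done, and it incurs $O(1)$ RMRs.
\item[(c)] Processes use $\B$ according to the execution model, and each super-passage of $\B$ lies within one of $\Lk$. If a live record has acquired $\B$, its owner is in the \code{CS} of $\B$, or has crashed there and not yet reentered. Line 2 takes a bounded number of steps.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Lines 7--17 always use the record just created and do not call \code{Retire}. A process completes \code{Retire} before it replaces $\var{mine}[p]$ and before it completes \code{Exit}.

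(b) The flag is fresh and is published only in $u.\var{bell}[c]$, so it is set only after $u$ is done. It is local in the DSM model. In the CC model, the first write to it ends the spinning.

(c) The variable $\var{level}[p]$ equals $m+1$ from before $p$ begins to acquire $\B$ until after $p$ completes a release of $\B$. If $p$ crashes in this period, it returns to line 2 or line 12 without waiting, and acquires $\B$ again. It begins a release only after acquiring $\B$ in the same passage and retiring its record. This gives the first two assertions. If $p$ acquires $\B$ in line 2, then $\var{mine}[p]$ is live and acquired $\B$ in an earlier passage, so the BCSR property of $\B$ applies.
\end{proof}

\begin{lemma}\label{lem:duel}
At all times and for each $i\le m$, duel $i$ has at most one live defender and at most one live challenger, and at most one live record has cleared it.
\end{lemma}

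\begin{proof}
Line 10 replaces only done records. Hence a defender remains in $\var{slot}[i]$ while it is live, and there is at most one live defender.

By Proposition~\ref{prop}(a,c) and the ME and BCSR properties of $\B$, at most one live record has cleared duel $m+1$. Proceed by downward induction, and assume the same of duel $i+1$. This says that duel $i$ has at most one live challenger at any time. Only live challengers write $\var{gate}[i]$, so a challenger that has written it remains there while it is live.

Suppose that two live records have cleared duel $i$. They must be a defender $a$ and a challenger $b$. Since $a$ waited until $a.\var{rival}$ was done, $a.\var{rival}\ne b$. Consider the read of $\var{slot}[i]$ by $b$ in line 15.

If this read came after $a$ won, it returned $a$. Then $b$ waited in line 16 until $a$ was done, a contradiction.

Otherwise $b$ wrote $\var{gate}[i]$ before $a$ won. Ever since $a$ won, $\var{gate}[i]$ has been $b$, and $b$ has been the only live challenger. So the first $\mathsf{CAS}$ on $a.\var{rival}$, whether in line 13 or line 15, stored $b$. This is again a contradiction.
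\end{proof}

\begin{theorem}\label{thm:me}
$\Lk$ satisfies the ME property.
\end{theorem}

\begin{proof}
If $p$ is in \code{CS}, then $\var{mine}[p]$ has state \code{INCS}, so it is live and has cleared duel 1. Apply Lemma~\ref{lem:duel}.
\end{proof}

\begin{theorem}\label{thm:sf}
$\Lk$ satisfies the SF property. If $\B$ is assumed to satisfy only finite-failure SF, then $\Lk$ satisfies finite-failure SF.
\end{theorem}

\begin{proof}
Fix an infinite fair history with finitely many failures per super-passage (finitely many in total, for the second statement). Call a record \emph{stuck} if the passage that created it runs forever without reaching line 17. Lines 1--6 take a bounded number of steps, so it suffices to show that no record is stuck.

\medskip\noindent
\emph{Claim. If $r$ is stuck in $\code{Wait}(u,c)$, then $u$ is stuck.}

The record $r$ wrote its flag to $u.\var{bell}[c]$ and then saw that $u$ was not done. That entry is never overwritten. Indeed, if $c>0$, only one $\mathsf{FAS}$ on $\var{tail}[c]$ returns $u$. If $c=-i$, every caller of $\code{Wait}(u,c)$ is on the side of duel $i$ opposite to $u$, and by Lemma~\ref{lem:duel} the only live record on that side from now on is $r$.

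Suppose that $u$ becomes done. Its owner $q$ eventually completes a call of \code{Retire} on $u$, because line 4 repeats the call after a crash. We had $\var{level}[q]\ge |c|$ when $u$ entered queue or duel $|c|$, and $\var{level}[q]$ does not decrease before such a call completes. So the first complete call finds and sets the flag of $r$, a contradiction.

Thus $u$ is live forever, and its super-passage has a last passage, which never ends. If that passage had not created $u$, it would retire $u$ in line 4 or line 18. So it created $u$, and it never reaches line 17, since it would then retire $u$ in line 18. The claim follows.

\medskip
A stuck record remains forever at one of the following places, listed in the order in which a record can visit them:
\[
\text{queue }1,\ \dots,\ \text{queue }m,\quad \B\text{ (line 12)},\quad \text{duel }m,\ \dots,\ \text{duel }1 .
\]
Suppose that some record is stuck, and consider the last place on this list at which one is.

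\emph{Duel $i$.} A record stuck here waits for a record on the other side of duel $i$. That record is stuck by the claim. It is beyond all earlier places, so it too is stuck at duel $i$. By Lemma~\ref{lem:duel}, the live defender $a$ and the live challenger $b$ are then waiting for each other. But $a$ waits for $b$ only if $a.\var{rival}=b$, and $b$ waits for $a$ only if $a.\var{rival}\neq b$.

\emph{The lock $\B$.} No record is stuck in a duel, so every critical section of $\B$ is finite. A process that crashes while using $\B$ returns to it without waiting. The history induced on $\B$ is therefore fair, and by Proposition~\ref{prop}(c) it obeys the same restriction on failures. A record stuck in line 12 contradicts the starvation freedom of $\B$.

\emph{Queue $j$.} Among the records stuck here, take the one whose $\mathsf{FAS}$ on $\var{tail}[j]$ came first. It waits for its predecessor in the queue. That predecessor is stuck by the claim, and must be stuck at queue $j$, contrary to our choice.
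\end{proof}

\begin{theorem}\label{thm:bounded}
$\Lk$ satisfies the BCSR and BR properties. It satisfies BE if $\B$ does.
\end{theorem}

\begin{proof}
After a crash in \code{CS}, the state of $\var{mine}[p]$ is \code{INCS}. So $p$ reenters through lines 1--3, which are bounded by Proposition~\ref{prop}(c). \code{Recover} is empty. \code{Exit} consists of $O(m)$ steps and at most one release of $\B$.
\end{proof}

\subsection{Complexity analysis}

A failure is \emph{in queue $j$} if it strikes a process after its $\mathsf{FAS}$ on $\var{tail}[j]$ and before the ensuing wait returns. A failure is in at most one queue. The first lemma shows that each extra record let through a queue costs a failure in that queue.

\begin{lemma}\label{lem:queue}
Suppose that at time $t$ there are $k$ live records that have passed queue $j$. Then at least $k-1$ failures in queue $j$ have consequence intervals containing $t$.
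\end{lemma}

\begin{proof}
List all records that have joined queue $j$ by time $t$, in the order of their $\mathsf{FAS}$ instructions. Let $u$ and $v$, in this order, be consecutive among the $k$ given records. At time $t$ the immediate predecessor of $v$ in the list is done, and $u$ is not. So there is a first done record $w$ after $u$, and it comes before $v$.

The immediate predecessor of $w$ is still live, so $w$ became done without passing queue $j$. Hence the passage that created $w$ ended, before $t$, with a failure in queue $j$. This failure came after the $\mathsf{FAS}$ of $u$. The super-passage of $u$ was therefore in progress at the failure and is still in progress at $t$, so the consequence interval contains $t$.

The $k-1$ pairs $(u,v)$ give distinct records $w$, and hence distinct failures.
\end{proof}

The second lemma shows that a record climbs high only if the queues below have let many records through.

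\begin{lemma}\label{lem:crowd}
Suppose that a record $r$ loses level $x$. For each $j$ with $1\le j\le x$ there are a time $t_j$ and a set $S_j$ of $x-j+2$ records, including $r$, all of which are live and have passed queue $j$ at time $t_j$.
\end{lemma}

\begin{proof}
If a record loses level $j$, then $\var{slot}[j]$ held a live record at some moment between its passing queue $j$ and its loss. Indeed, either the record read in line 9 was live when read, or the $\mathsf{CAS}$ in line 10 failed because another record had been installed in the meantime, and a record is live when it is installed. Fix such a moment for each loss.

Let $S_{x+1}=\{r\}$, and let $t_{x+1}$ be the time at which $r$ loses level $x$. We define $t_j$ and $S_j$ for $j=x,\dots,1$ in turn. At time $t_{j+1}$, all members of $S_{j+1}$ are live and have lost level $j$. Let $t_j\le t_{j+1}$ be the latest of the moments fixed for these losses, and let $w$ be the live record in $\var{slot}[j]$ at time $t_j$.

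At time $t_j$, the record $w$ and all members of $S_{j+1}$ are live and have passed queue $j$. Since $w$ won level $j$, it is not in $S_{j+1}$. Take $S_j=S_{j+1}\cup\{w\}$.
\end{proof}

\begin{theorem}[$\Lk$ is bounded super-adaptive]\label{thm:main}
Let $\B$ be an $n$-process RME lock that incurs at most $T(n)\ge1$ RMRs per passage in the CC model or in the DSM model. Then $\Lk$, which additionally uses reads, writes, $\mathsf{CAS}$, $\mathsf{FAS}$ and unbounded fresh memory, is an RME lock. It satisfies BR, and it satisfies BE if $\B$ does. If at most $F$ failures are recent for a super-passage, then each of its passages incurs
\[
O\bigl(\min\{\sqrt{F+1},\,T(n)\}\bigr)
\]
RMRs in the same model.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:me}--\ref{thm:bounded} give the correctness properties. Consider a passage in the given super-passage, say of process $p$. Let $x+1$ be the largest value of $\var{level}[p]$ during the passage, so that $0\le x\le m$.

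Each of the loops at lines 7, 14 and 22 has $O(x+1)$ iterations, and each iteration costs $O(1)$ RMRs by Proposition~\ref{prop}(b). The passage contains at most one passage of $\B$, and contains one only if $x=m\ge T(n)$. Its cost is therefore $O(x+1)$. It remains to show that $x\le\sqrt{2F}$, and we may assume $x\ge1$.

Every super-passage of $p$ starts with $\var{level}[p]=1$. So some record $r$ created in this super-passage lost level $x$. Take the times $t_1,\dots,t_x$ of Lemma~\ref{lem:crowd}. They lie in the super-passage, because $r$ is live at each of them. By Lemma~\ref{lem:queue}, at least $x-j+1$ failures in queue $j$ have consequence intervals containing $t_j$, and are thus recent. Failures in different queues are distinct, so
\[
F\;\ge\;\sum_{j=1}^{x}(x-j+1)\;=\;\frac{x(x+1)}{2}. \qedhere
\]
\end{proof}

For a sub-logarithmic bound we take the same base lock as~\cite{DM}. Jayanti, Jayanti and Joshi~\cite{JJJ} give an $n$-process lock that uses reads, writes and $\mathsf{FAS}$ and satisfies ME, BCSR, BE and finite-failure SF. It incurs $O(\log n/\log\log n)$ RMRs per passage in both models. Starvation freedom of $\B$ enters our argument only in Theorem~\ref{thm:sf}, which covers both forms. We obtain the following.

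\begin{theorem}[$\Lk$ is well-bounded super-adaptive]
With the lock of~\cite{JJJ} as $\B$, the lock $\Lk$ satisfies ME, BCSR, BR, BE and finite-failure SF. If at most $F$ failures are recent for a super-passage, each of its passages incurs $O(\min\{\sqrt{F+1},\log n/\log\log n\})$ RMRs in both the CC and DSM models.
\end{theorem}

We write finite-failure SF here because that is the form stated in~\cite{JJJ}. Dhoked and Mittal take this base lock to satisfy SF as defined in Section~\ref{sec:model}. On that same premise, Theorem~\ref{thm:sf} gives SF for $\Lk$.

\section{Related Work}\label{sec:related}

Golab and Ramaraju~\cite{GR} defined the RME problem and solved it with $O(\log n)$ RMRs. They also combined a fast path with a fallback lock to obtain constant cost in the absence of failures. Golab and Hendler~\cite{GH} introduced the sub-logarithmic approach for the CC model. Jayanti, Jayanti and Joshi~\cite{JJJ} identified liveness problems in that algorithm and achieved $O(\log n/\log\log n)$ in both models. Chan and Woelfel~\cite{CW} proved a matching worst-case lower bound for standard primitives. Katzan and Morrison~\cite{KM} used fetch-and-add to build an abortable RME lock that adapts to contention rather than to failures.

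The closest work is that of Dhoked and Mittal~\cite{DM,DM2}, to whom Theorem~\ref{thm:main} is due. Our queue, slot and duel play the roles of their filter, splitter and arbitrator. Lemma~\ref{lem:queue} corresponds to their responsiveness property. Lemma~\ref{lem:crowd} follows their argument about the last process to lose at a splitter, a kind of argument also familiar from long-lived renaming~\cite{MA}. Their filter already abandons a queue node after a crash at the $\mathsf{FAS}$, but resumes after other crashes. We abandon all levels at once after any crash outside the critical section. This requires an arbitrator that remains safe when a participant withdraws at an arbitrary step, which is the purpose of the duel.

The remaining ingredients are classical. Line 8 is the queue lock of Craig~\cite{Craig} and of Magnusson, Landin and Hagersten~\cite{MLH}. Lines 21--25 follow the signal object of~\cite{JJJ}, with one state field shared by all signals of a record. The duel combines the announce-then-look pattern of two-process locks such as Peterson's~\cite{Pet} with consensus by a single $\mathsf{CAS}$~\cite{Her}.

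\section{Conclusion, Discussions and Future Work}\label{sec:concl}

\subsection{Fairness and contention}

In a history without failures, a record becomes done only after its critical section. Processes then enter \code{CS} in the order of their $\mathsf{FAS}$ instructions on $\var{tail}[1]$. So $\Lk$, like the lock of~\cite{DM}, is first-come-first-served in such histories.

The set $S_1$ of Lemma~\ref{lem:crowd} consists of $x+1$ simultaneously live records, which have distinct owners. Hence a passage also costs $O(k)$ RMRs if at most $k$ super-passages are in progress at any one time during its super-passage. This recovers the contention bound of~\cite{DM2}.

\subsection{Memory}

A record has $2m$ bells, but no cost is hidden in their initialization. If fresh memory is not already cleared, $p$ can clear the bells with $|c|\le\var{level}[p]$ before writing $\var{mine}[p]$ in line 6, and the next pair, if any, before line 11. This adds $O(1)$ steps per level.

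We have not treated memory reclamation, which Dhoked and Mittal add as a separate layer~\cite{DM,DM2}. It would be useful to find a bounded-space version of $\Lk$ with an equally short proof.

\subsection{Conclusion}

The square-root bound needs no recoverable component other than the base lock. Once a crashed attempt is simply discarded, the bound rests on two facts: every extra record past a queue is paid for by a crash in that queue, and every slot stops one record.

\end{document}
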